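# A local accuracy law for scale-invariant primal-dual methods in semidefinite programming, and the doubling of Mehrotra's correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately primal-dual iterates approach the solution of a strictly feasible, strictly complementary semidefinite program, assuming that the primal and dual solutions are both nonzero in some block. The methods are feasible and use a common step length. They may use any smooth scale-invariant direction, such as NT or HKM, with Mehrotra's correction multiplied by a weight κ.

Near the end of the central trajectory, a step multiplies one part of the error, to first order, by a factor that depends neither on the problem nor on the direction. For constant parameters this gives three local regimes: the error has the order of the gap, or it is almost always a fractional power of the gap, or the trajectory repels almost all iterates. For Mehrotra's weight κ = 1 and centering parameters bounded by a constant less than 1/6, no adaptive rule converges superlinearly inside a small neighborhood of the trajectory, unless the initial error already has the order of the gap. For a unique solution and a generic damping factor, the loss of accuracy extends to almost every starting point whose iterates do not lose all centrality.

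The weight κ = 2 is the only one that gives the first regime for all constant parameters. With this weight and a unique solution, the iterates locally follow the trajectory with any Q-order less than √2, at one factorization per iteration.

**Key words.** semidefinite programming, interior point methods, central trajectory, predictor-corrector methods, scale invariance, local convergence

## 1 Introduction

Let $\mathbb S$ be a space of real symmetric $n\times n$ matrices with a fixed block diagonal structure. Our subject is the semidefinite program

$$\min\{A_0\bullet X:\ A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\}$$

and its dual, with slack matrix $Z=A_0-\sum_i y_iA_i\succeq0$. Let $L$ be the orthogonal complement of $A_1,\dots,A_m$ in $\mathbb S$. The pairs $w=(X,Z)$ that satisfy the linear constraints form an affine space $\mathcal F$ parallel to $L\times L^\perp$. We write $\mathcal F_{++}$ for its part where $X,Z\succ0$.

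Put $\mu(w)=X\bullet Z/n$, and let $d(w)$ be the distance from $w$ to the set of solutions. The *central trajectory* $w(\mu)=(X(\mu),Z(\mu))$ is defined in $\mathcal F_{++}$ by $XZ=\mu I$. Its endpoint is a solution $w^*=(X^*,Z^*)$.

A primal-dual iteration solves two systems with the same matrix, for unknowns in $L\times L^\perp$:

$$\Delta X^a+\mathcal H[\Delta Z^a]=-X,\tag{1.1}$$

$$\Delta X+\mathcal H[\Delta Z]=\sigma\mu Z^{-1}-X-\kappa\,\mathcal R[\Delta X^a\Delta Z^a].\tag{1.2}$$

It then sets

$$w^+=w+\alpha\,\Delta w.\tag{1.3}$$

Here $\sigma$ is the centering parameter and $\alpha$ is the step length. The linear maps $\mathcal H$ and $\mathcal R$ depend on $(X,Z)$ and specify the search direction. The weight $\kappa=0$ gives the plain Newton step, and $\kappa=1$ gives Mehrotra's correction [10], which is standard in software.

Armand and Benoist [2] studied the plain step for nonlinear programs with nonnegativity constraints. They proved that, near a nondegenerate solution, one step per value of the barrier parameter gives

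$$w_k=w(\mu_k)+o(\mu_k)\tag{1.4}$$

for every linear rate of decrease of $\mu_k$, and for superlinear rates of order less than two. The iterates thus follow the trajectory without being forced to, and they are as accurate as the gap indicates.

We ask what remains of (1.4) for the semidefinite cone. The answer depends on two numbers,

$$\gamma=1-\alpha+\alpha\sigma,\qquad \rho=1-\alpha\Big(\frac{1+\sigma}{2}+\frac{\kappa}{4}\Big).\tag{1.5}$$

A step multiplies the gap by $\gamma$. We show that, near the end of the trajectory and to first order, it multiplies by $\rho$ the part of the error that couples the ranges of $X^*$ and $Z^*$. This holds for every strictly complementary problem and every smooth scale-invariant direction. That part of the error does not exist in linear programming.

When it does exist, the local behavior is decided by comparing $|\rho|$ with $\gamma$ and with $\sqrt\gamma$. For unit steps and constant $\sigma$ the outcome is as follows.

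| weight | $d(w_k)\asymp\mu_k$ | $d(w_k)\asymp\mu_k^\theta$, $\frac12<\theta<1$ | trajectory repels |
|---|---|---|---|
| $\kappa=0$ | $\sigma>\frac13$ | $3-2\sqrt2<\sigma<\frac13$ | $\sigma<3-2\sqrt2$ |
| $\kappa=1$ | $\sigma>\frac16$ | $\frac52-\sqrt6<\sigma<\frac16$ | $\sigma<\frac52-\sqrt6$ |
| $\kappa=2$ | every $\sigma\in(0,1)$ | never | never |

The last two columns hold for almost every starting point near the trajectory. For instance, Mehrotra's method with $\sigma=0.1$ has an error of order $\mu_k^{0.699\ldots}$. We also prove versions of this obstruction for adaptive parameters and for distant starting points. Doubling the correction removes it. When the solution is unique, the doubled correction restores (1.4) locally, even at superlinear rates of order less than $\sqrt2$.

Earlier local analyses of the Nesterov–Todd (NT) and HKM directions give sufficient conditions for fast convergence. Kojima, Shida and Shindoh [6] gave an example suggesting that a predictor-corrector method is only linearly convergent. Superlinear convergence is obtained in [6, 9] by shrinking the neighborhood, in [13] under a condition on the iterates, and in [14] for feasibility problems. Two-step methods, started in neighborhoods that shrink with $\mu$, are analysed in [12, 20], and [19] proposes sharing one matrix between the two steps. Higher-order predictors are used in [11]. The direction of Alizadeh, Haeberly and Overton [1] is a true Newton direction. It is not scale invariant, so our obstruction does not apply to it.

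The closest precursors of our negative results concern continuous off-center paths, which can behave like $\sqrt\mu$ [8, 15]. Our rescaling by $\sqrt\mu$ comes from [5, 8], and the notion of scale invariance comes from [17, 18]. Weighted corrections appear in [3], and an amplified curvature term in [21]. A second-order step designed for square-root behavior was used for degenerate complementarity problems in [16]. To our knowledge, the accuracy exponents proved here, their independence of the direction, and the special role of the weight two have not been published.

Section 2 states the assumptions and the results. Section 3 introduces coordinates in which the method extends smoothly to $\mu=0$, and Section 4 expands one step in them. The positive results are proved in Section 5. Section 6 contains the lemmas behind the lower bounds, which are proved in Section 7.

## 2 Notation, assumptions and main results

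Matrices carry the Frobenius norm, and $A\circ B=(AB+BA)/2$. We write $a\asymp b$ when $a/b$ is bounded above and below by positive constants. Along a sequence, these constants may depend on the starting point. "Almost every" refers to Lebesgue measure on $\mathcal F$. We put $\mu_k=\mu(w_k)$ and

$$\delta(w)=\big\|X^{1/2}ZX^{1/2}/\mu(w)-I\big\|,\qquad \mathcal N(\beta)=\{w\in\mathcal F_{++}:\ \delta(w)\le\beta,\ \mu(w)\le\beta\}.$$

This is the final part of a standard neighborhood of the trajectory. Its width, measured by $\delta$, does not shrink with $\mu$. Four assumptions are in force throughout.

**Assumption 2.1** The set $\mathcal F_{++}$ is not empty.

**Assumption 2.2** Some solution satisfies $X+Z\succ0$.

**Assumption 2.3** The number $\nu=\sum_j\operatorname{rank}X_j^*\cdot\operatorname{rank}Z_j^*$, summed over the diagonal blocks, is positive.

**Assumption 2.4** The linear maps $\mathcal H_{X,Z}$, acting on symmetric matrices, and $\mathcal R_{X,Z}$, acting on square matrices, have symmetric values. They are defined for all $n\times n$ matrices $X,Z\succ0$ and satisfy the following conditions.

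- (D1) They are $C^\infty$ in $(X,Z)$, and $Y\bullet\mathcal H[Y]>0$ for $Y\ne0$.
- (D2) *Scale invariance.* If $G$ is invertible, $c>0$, $\tilde X=GXG^\top$ and $\tilde Z=cG^{-\top}ZG^{-1}$, then
$$\mathcal H_{\tilde X,\tilde Z}[cG^{-\top}YG^{-1}]=G\,\mathcal H_{X,Z}[Y]\,G^\top,\qquad \mathcal R_{\tilde X,\tilde Z}[cGMG^{-1}]=G\,\mathcal R_{X,Z}[M]\,G^\top.$$
- (D3) On diagonal matrices they reduce to the linear programming formulas $\mathcal H[Y]=XYZ^{-1}$ and $\mathcal R[M]=MZ^{-1}$.
- (D4) $Z\bullet\mathcal H[Y]=X\bullet Y$ and $Z\bullet\mathcal R[M]=\operatorname{tr}M$.

Condition (D2), applied to sign matrices, shows that the block structure is preserved. By (D1), the systems (1.1) and (1.2) have unique solutions. By (D4), $\mu(w^+)=\gamma\mu(w)$.

The usual directions satisfy these conditions. Let $H_T(M)$ be the symmetric part of $TMT^{-1}$. Let $\mathcal R[M]$ be the symmetric solution $A$ of $H_T(AZ)=H_T(M)$, and let $\mathcal H[Y]=\mathcal R[XY]$. The HKM, dual HKM and NT directions correspond to $T=Z^{1/2}$, $X^{-1/2}$ and $W^{-1/2}$, where $WZW=X$ and $W\succ0$; see [18].

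In each case the transformation in (D2) replaces $T$ by a multiple of $OTG^{-1}$ with $O$ orthogonal, which gives (D2). There is also a frame in which $T=I$ and $X,Z$ are diagonal. In it, $\mathcal H$ multiplies the entry $(i,j)$ by $(x_i+x_j)/(z_i+z_j)$, which gives the positivity in (D1). Conditions (D3) and (D4) are immediate.

The weight $\kappa\ge0$ is fixed in each statement. When $\gamma<|\rho|<\sqrt\gamma$ we put $\theta=\log|\rho|/\log\gamma\in(\frac12,1)$.

**Theorem 2.5** *Let $\sigma_k=\sigma\in(0,1)$ and $\alpha_k=\alpha\in(0,1]$ be constant. There is $\beta>0$ such that the following holds for starting points $w_0\in\mathcal N(\beta)$.*

*(i) If $|\rho|<\gamma$, the iterates stay in $\mathcal F_{++}$, $w_k\to w^*$, $\delta(w_k)\to0$ and $d(w_k)\asymp\mu_k$. If the solution is unique, (1.4) holds.*

*(ii) If $\gamma<|\rho|<\sqrt\gamma$, the iterates stay in $\mathcal F_{++}$, $w_k\to w^*$ and $\delta(w_k)\to0$. However, for almost every $w_0$,*
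$$d(w_k)\asymp\mu_k^{\theta}.$$

*(iii) If $|\rho|>\sqrt\gamma$, then for almost every $w_0$ some iterate lies outside $\mathcal N(\beta)$. This remains true for any prescribed sequence $(\sigma_k,\alpha_k)\in(0,1)\times(0,1]$ with $\inf_k(|\rho_k|-\sqrt{\gamma_k})>0$.*

For $\kappa=2$ we have $\rho=1-\alpha-\alpha\sigma/2$, so case (i) always applies. For any other weight and $\alpha=1$, $|\rho|$ tends to $|2-\kappa|/4>0$ as $\sigma\to0$. Case (iii) then applies to every sequence of sufficiently small $\sigma_k$, including superlinear schedules. For $\kappa=2$ such schedules do work.

**Theorem 2.6** *Assume that the solution is unique. Let $\kappa=2$ and $\alpha_k=1$. Let the numbers $\sigma_k\in(0,1)$ satisfy*

$$\sum_{k\ge0}\frac{\sigma_0\cdots\sigma_{k-1}}{\sigma_k\sigma_{k+1}}<\infty,\qquad\text{that is,}\qquad\sum_{k\ge0}\frac{\mu_k^2}{\mu_{k+2}}<\infty.\tag{2.1}$$

*There is $\beta>0$ such that, for every $w_0\in\mathcal N(\beta)$, the iterates stay in $\mathcal F_{++}$ and satisfy (1.4) and $\|w_k-w^*\|\asymp\mu_k$. In particular, for $1<q<\sqrt2$, the choice $\sigma_k=\sigma_0^{q^k}$ gives convergence with Q-order $q$.*

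Given $\tau<1$, the number $\beta$ in Theorem 2.5(i), (ii) and Theorem 2.6 can also be chosen so that

$$X_{k+1}\succeq\tau\gamma_kX_k,\qquad Z_{k+1}\succeq\tau\gamma_kZ_k.\tag{2.2}$$

So the matrix form of the fraction to the boundary rule of [2] accepts these steps.

The next result allows arbitrary adaptive rules.

**Theorem 2.7** *Let $\kappa<2$, $\sigma^*=(2-\kappa)/6$ and $0\le\bar\sigma<\sigma^*$. There are $\beta,M,c>0$ with the following property. Consider any sequence generated with $\sigma_k\in[0,\bar\sigma]$ and $\alpha_k\in(0,1]$ that stays in $\mathcal N(\beta)$ and has $d(w_0)\ge M\mu_0$. Then, for all $k$,*

$$d(w_k)\ge c\,d(w_0)\max\Big\{(\sigma^*)^k,\ (\mu_k/\mu_0)^{1-(\sigma^*-\bar\sigma)}\Big\},\qquad \mu_k\ge c\,d(w_k)^2.$$

*In particular, neither $d(w_k)$ nor $\mu_k$ converges R-superlinearly to zero. Among the points of $\mathcal N(\beta)$ with a given value $\mu_0$, those with $d(w_0)<M\mu_0$ have relative volume $O(\mu_0^{\nu/2})$.*

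The last result puts no restriction on the location of the starting point. Let $\bar\alpha_k\in(0,\infty]$ be the step from $w_k$ to the boundary of $\mathcal F_{++}$.

**Theorem 2.8** *Assume that the solution is unique. Let $\sigma_k=\sigma\in(0,1)$ and $\alpha_k=\omega\min\{1,\bar\alpha_k\}$. For all $\omega\in(0,1)$ outside a countable set, the following holds.*

*Let $\gamma$ and $\rho$ be the values (1.5) at $\alpha=\omega$, and suppose that $|\rho|>\gamma$ and $|\rho|\ne\sqrt\gamma$. Then, for almost every $w_0\in\mathcal F_{++}$, at least one of these statements is true:*

*(a) $\lambda_{\min}(X_kZ_k)/\mu_k\to0$;*

*(b) $\limsup_k d(w_k)/\sqrt{\mu_k}>0$;*

*(c) $|\rho|<\sqrt\gamma$ and $d(w_k)\asymp\mu_k^\theta$.*

For $\kappa=1$, $\omega>8/9$ and small $\sigma$, case (c) cannot occur. Unless centrality is lost altogether, the error is then infinitely often at least of the order of the square root of the gap.

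The factor $\rho$ can be checked by hand on the problem $\min\{X_{22}:X_{11}=1,\ X\succeq0\}$. One HKM step from $X=\begin{pmatrix}1&u\\u&\mu\end{pmatrix}$, $Z=\operatorname{diag}(\mu,1)$ gives a pair of the same form, with $(\mu,u)$ replaced by exactly $(\gamma\mu,\rho u)$.

## 3 Preliminary results

The first lemma is due to Halická [5].

**Lemma 3.1** *Under Assumptions 2.1 and 2.2, the map $\mu\mapsto w(\mu)$ extends analytically to a neighborhood of $\mu=0$.*

Let $\dot X,\dot Z$ be the derivatives at zero. Then $X^*Z^*=0$ and $\dot XZ^*+X^*\dot Z=I$, so $X^*$ and $Z^*$ have no common null vector. A block diagonal congruence commutes with the method and changes distances by a bounded factor. We may therefore assume that $X^*=P$ is a diagonal projector and that $Z^*=Q:=I-P$.

Split each $Y\in\mathbb S$ into

$$Y_B=PYP,\qquad Y_O=PYQ+QYP,\qquad Y_N=QYQ.$$

The corresponding subspaces $\mathbb S_B,\mathbb S_O,\mathbb S_N$ are orthogonal, and $\dim\mathbb S_O=\nu$. The identity $\dot XQ+P\dot Z=I$ gives

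$$\dot X_N=Q,\qquad \dot Z_B=P,\qquad \dot X_O+\dot Z_O=0.\tag{3.1}$$

The next lemma explains why the choice of direction does not matter. It is proved in Appendix A.

**Lemma 3.2** *For symmetric $A,B,Y$ we have $\mathcal H_{I,I}[Y]=Y$, $\mathcal R_{I,I}[AB]=A\circ B$, and*
$$\frac{d}{dh}\Big|_{h=0}\mathcal H_{I+hA,\,I+hB}[Y]=(A-B)\circ Y.$$

For $t\ne0$ define

$$D_tY=Y_B+Y_O/t+Y_N/t^2,\qquad D_t'Y=Y_B/t^2+Y_O/t+Y_N.$$

This is the transformation in (D2) with $G=P+Q/t$ and $c=t^{-2}$. Put $L_t=D_tL$, so that $L_t^\perp=D'_tL^\perp$. Let $\Pi_t$ and $\Pi_t^\perp$ be the orthogonal projectors onto these two spaces.

By Lemma 3.1 and (3.1), the functions

$$\begin{aligned}\bar X(t,\gamma)&:=D_tX(\gamma t^2)=P+\gamma Q+\gamma t\dot X_O+O(t^2),\\ \bar Z(t,\gamma)&:=D'_tZ(\gamma t^2)=\gamma P+Q+\gamma t\dot Z_O+O(t^2)\end{aligned}\tag{3.2}$$

are analytic near $\{0\}\times[0,1]$. They satisfy $\bar X\bar Z=\gamma I$.

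**Lemma 3.3** *The projector $\Pi_t$ extends analytically to $t=0$. Its range $L_0$ is the sum of its intersections with $\mathbb S_B,\mathbb S_O,\mathbb S_N$. Moreover $Q\in L_0$ and $P\in L_0^\perp$. If the solution is unique, then $\mathbb S_N\subset L_0$ and $\mathbb S_B\subset L_0^\perp$.*

**Proof.** Take a basis of $L$ adapted to the flag $L\cap\mathbb S_B\subset L\cap(\mathbb S_B+\mathbb S_O)\subset L$. Apply $D_t$, $tD_t$ and $t^2D_t$ to its three groups of vectors. This gives a basis of $L_t$ that is polynomial in $t$. At $t=0$ it consists of the $B$, $O$ and $N$ parts of the respective groups, which are linearly independent. This proves the first two claims.

It also shows that $L_0\cap\mathbb S_B=L\cap\mathbb S_B$ and $L_0\cap\mathbb S_N=\{Y_N:Y\in L\}$. The second identity gives $L_0^\perp\cap\mathbb S_N=L^\perp\cap\mathbb S_N$. Since $\dot X\in L$ and $\dot Z\in L^\perp$, (3.1) yields $Q\in L_0$ and $P\in L_0^\perp$.

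Finally, the solutions are the positive semidefinite pairs in $w^*+(L\cap\mathbb S_B)\times(L^\perp\cap\mathbb S_N)$. Uniqueness means that both of these subspaces are zero. □

For $w\in\mathcal F$ with $\mu=\mu(w)>0$, put

$$t=\sqrt\mu,\qquad E=D_t(X-X(\mu))+D_t'(Z-Z(\mu)).$$

The rescaled pair $(\hat X,\hat Z)=(D_tX,D_t'Z)$ is then

$$\hat X=\bar X(t,1)+\Pi_tE,\qquad \hat Z=\bar Z(t,1)+\Pi_t^\perp E.\tag{3.3}$$

We use the notation

$$\xi=E_O,\qquad \eta=E_B+E_N,\qquad s=|t|+\|\xi\|,\qquad r=s+\|\eta\|,\qquad v=\|\xi\|/t.$$

**Lemma 3.4** *Suppose that $r$ is small enough, or that $w\in\mathcal N(\beta)$ with $\beta$ small enough. Then $w\in\mathcal F_{++}$ and, with uniform constants,*

$$\delta(w)\asymp\|E\|,\qquad \|w-w^*\|=O(r),\qquad d(w)\asymp\mu(1+v).$$

*If the solution is unique, then $\|w-w(\mu)\|=O(\mu(v+\|\eta\|))$.*

**Proof.** If $r$ is small, $\hat X$ and $\hat Z$ are close to $I$. The matrix $\hat X^{1/2}\hat Z\hat X^{1/2}-I$ has norm $\delta(w)$, is smooth in $(t,E)$ and vanishes at $E=0$. Hence $\delta(w)=O(\|E\|)$.

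For the converse, use a frame in which $w(\mu)=(I,I)$ and $\mu=1$. Orthogonality gives $\operatorname{tr}X+\operatorname{tr}Z=2n$. Put $R=X^{1/2}ZX^{1/2}-I$, which has zero trace, and $Y=X^{-1}-I$. Then

$$\frac{\|Y\|^2}{1+\|Y\|}\le\operatorname{tr}X+\operatorname{tr}X^{-1}-2n=-R\bullet Y\le\delta\|Y\|,$$

so $\|Y\|\le\delta/(1-\delta)$. The same bound holds for $Z$. Since $\bar X(t,1)$ and $\bar Z(t,1)$ are close to $I$, we get $\|E\|=O(\delta)$. In particular, $r$ is small on $\mathcal N(\beta)$. The bound on $\|w-w^*\|$ follows from (3.3).

Every solution has $X_O=X_N=Z_O=0$. At $w$ we have $\|X_N\|\asymp\mu$ and $X_O+Z_O=t\xi+O(\mu)$. This gives the lower bound on $d(w)$.

By Lemma 3.3, $(\Pi_tE)_O=\Pi_0\xi+O(t\|E\|)$. So the $O$ and $N$ parts of $X-X(\mu)$ are $O(\mu(v+\|\eta\|))$. The map $Y\mapsto Y_O+Y_N$ on $L$ has kernel $L\cap\mathbb S_B$. Therefore $X-X(\mu)$ is within $O(\mu(v+\|\eta\|))$ of that kernel. The same argument applies to $Z$. The remaining bounds follow from $w(\mu)=w^*+O(\mu)$ and the description of the solutions given above. □

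## 4 Expansion of one step

By (D2), the rescaled direction $(\Delta\hat X,\Delta\hat Z)$ solves (1.1)–(1.2) at $(\hat X,\hat Z)$, with unknowns in $L_t\times L_t^\perp$ and with $\sigma\mu$ replaced by $\sigma$. We call this the *rescaled system*. It makes sense for all small $t$, including $t\le0$. By (D1) and Lemma 3.3, its solution is smooth in $(t,\hat X,\hat Z,\sigma)$ wherever $\hat X,\hat Z\succ0$.

**Lemma 4.1** *Assume that the solution is unique. Let $t=0$, $\hat X=P+M_N$ and $\hat Z=M_B+Q$, where $M=M_B+M_N\succ0$. Then $\Delta\hat X=\sigma Q-M_N$ and $\Delta\hat Z=\sigma P-M_B$.*

**Proof.** These matrices belong to $L_0$ and $L_0^\perp$ by Lemma 3.3. An orthogonal congruence that fixes $P$ makes $M$ diagonal. By (D3), the pair $(-M_N,-M_B)$ solves (1.1), and its product is zero. Substitution in (1.2), again with (D3), gives the claim. □

**Proposition 4.2** *There are $K>0$ and $\bar r\in(0,1]$ such that, for $r\le\bar r$ and $(\sigma,\alpha)\in[0,1]^2$ with $\gamma>0$, the coordinates of $w^+$ satisfy*

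$$t^+=\sqrt\gamma\,t,\qquad \sqrt\gamma\,\xi^+=\rho\,\xi+\alpha f,\qquad \gamma\,\eta^+=\Gamma\eta+\alpha g.\tag{4.1}$$

*Here $\Gamma$ is a linear map of norm at most $\gamma(1-\alpha\sigma)$. The functions $f$ and $g$ are smooth in $(t,\xi,\eta,\sigma,\alpha)$, and*

$$\|f\|\le Ks(\|\eta\|+s^2),\qquad\|g\|\le Kr^2,\tag{4.2}$$

$$\|\partial_\eta f\|,\ \|\partial_\xi g\|\le Ks,\qquad \|\partial_\xi f\|,\ \|\partial_\eta g\|\le Kr.\tag{4.3}$$

*If the solution is unique and $\alpha=1$, then also*

$$\gamma\|\eta^+\|\le Ks^2.\tag{4.4}$$

**Proof.** Regard $t$ and $E$ as independent variables in (3.3), and put

$$U=\hat X+\alpha\Delta\hat X-\bar X(t,\gamma),\qquad V=\hat Z+\alpha\Delta\hat Z-\bar Z(t,\gamma).$$

These are smooth for $(t,E)$ near zero and $(\sigma,\alpha)\in[0,1]^2$. Since $E^+=D_{\sqrt\gamma}U+D'_{\sqrt\gamma}V$, we have

$$\sqrt\gamma\,\xi^+=U_O+V_O,\qquad \gamma\eta^+=\gamma(U_B+V_N)+U_N+V_B.\tag{4.5}$$

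*Symmetry.* The congruence by $P-Q$ changes the sign of the $O$ part. It sends $L_t$, $\bar X(t,\gamma)$ and $\bar Z(t,\gamma)$ to the same objects at $-t$. By (D2), the first expression in (4.5) is therefore odd in $(t,\xi)$, and the second is even.

*Dependence on $t$.* Let $E=0$. Then $\hat X\hat Z=I$, so $\mathcal H[Y]=\hat XY\hat X$ by (D2) and Lemma 3.2. Differentiating $\bar X=\gamma\bar Z^{-1}$ at $\gamma=1$ shows that $-(\partial_\gamma\bar X,\partial_\gamma\bar Z)$ solves the rescaled form of (1.1). By (3.2) and (3.1), the product of these two matrices is

$$(Q+t\dot X_O)(P+t\dot Z_O)+O(t^2)=tQ(\dot X_O+\dot Z_O)P+O(t^2)=O(t^2).$$

So the direction is $(\sigma-1)(\partial_\gamma\bar X,\partial_\gamma\bar Z)+O(t^2)$. The functions (3.2) are affine in $\gamma$ up to $O(t^2)$. Hence $U$ and $V$ are $O(t^2)$.

*Dependence on $E$.* Let $t=0$, $X'=\Pi_0E$ and $Z'=\Pi_0^\perp E$. We compute to first order in $E$. The map $Y\mapsto Y\circ P$ multiplies the $B$, $O$ and $N$ parts by $1$, $\frac12$ and $0$.

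Write the solution of (1.1) as $(-Q+X^a,-P+Z^a)$. By Lemma 3.2,

$$X^a+Z^a=-X'+(X'-Z')\circ P=-Z'_B-\tfrac12\xi-X'_N.$$

By Lemma 3.3, projection on $L_0$ and $L_0^\perp$ gives $X^a=-\frac12X'_O-X'_N$ and $Z^a=-Z'_B-\frac12Z'_O$. Since $QP=0$, the correction term is

$$\mathcal R_{I,I}[-QZ^a-X^aP]=-Q\circ Z^a-X^a\circ P=\tfrac14\xi.$$

Now write the solution of (1.2) as $((\sigma-1)Q+X^c,(\sigma-1)P+Z^c)$. Then

$$\begin{aligned}X^c+Z^c&=-X'-\sigma Z'+(1-\sigma)(X'-Z')\circ P-\tfrac\kappa4\xi\\&=-(\sigma X'_B+Z'_B)-\Big(\frac{1+\sigma}2+\frac\kappa4\Big)\xi-(X'_N+\sigma Z'_N).\end{aligned}$$

Projecting again, we obtain to first order

$$U=(1-\alpha\sigma)X'_B+\rho X'_O+(1-\alpha)X'_N,\qquad V=(1-\alpha)Z'_B+\rho Z'_O+(1-\alpha\sigma)Z'_N.$$

The linear parts of (4.5) are thus $\rho\xi$ and

$$\Gamma\eta=\gamma(1-\alpha\sigma)(X'_B+Z'_N)+(1-\alpha)(X'_N+Z'_B).$$

The four components are orthogonal, and $1-\alpha=\gamma-\alpha\sigma\le\gamma(1-\alpha\sigma)$. This bounds $\Gamma$.

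*Remainders.* The remainders in (4.5) vanish identically at $\alpha=0$. They can therefore be written $\alpha f$ and $\alpha g$, with $f$ and $g$ smooth. Both functions vanish, with their first derivatives, at $(t,E)=0$. This gives the bounds involving $r$.

The derivatives $\partial_\eta f$ and $\partial_\xi g$ are odd in $(t,\xi)$, so they are $O(s)$. The derivative of $f$ with respect to $(t,\xi)$ is even in $(t,\xi)$ and zero at the origin, so it is $O(\|\eta\|+s^2)$. Since $f=0$ when $s=0$, the bound on $f$ follows.

Finally, let the solution be unique and $\alpha=1$. Lemma 4.1 with $M=I+\eta$ gives $U=V=0$ when $s=0$. Evenness then gives (4.4). □

Dividing the second equation of (4.1) by $t$ gives the estimate that we use most often:

$$\big|\gamma v^+-|\rho|v\big|\le K\alpha(1+v)(\|\eta\|+s^2)\le K\alpha(1+v)\,r.\tag{4.6}$$

## 5 Convergence of $\{w_k\}$

**Lemma 5.1** *Let $\sigma\in(0,1)$ and $\alpha\in(0,1]$ be constant, with $|\rho|<\sqrt\gamma$. There is $\lambda<1$ such that $r^+\le\lambda r$ for all small $r$.*

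**Proof.** The linear part of (4.1) acts separately on $t$, $\xi$ and $\eta$, with norms at most $\sqrt\gamma$, $|\rho|/\sqrt\gamma$ and $1-\alpha\sigma$. The remainder is $O(r^2)$. □

**Proof of Theorem 2.5(i) and of the first sentence of (ii).** For small $\beta$, Lemmas 3.4 and 5.1 show that $r_k$ stays small and tends to zero geometrically. So $w_k\in\mathcal F_{++}$, $w_k\to w^*$ and $\delta(w_k)\to0$.

If $|\rho|<\gamma$, then (4.6) gives $v_{k+1}\le(|\rho|/\gamma+o(1))v_k+o(1)$, and hence $v_k\to0$. Lemma 3.4 concludes the proof. □

**Proof of Theorem 2.6.** Here $\gamma_k=\sigma_k$ and $\rho_k=-\sigma_k/2$. Put $\pi_k=\mu_k/\mu_0$ and $u_k=(\|\eta_k\|+s_k^2)/\sigma_k$. As long as $r_k\le\bar r$, Proposition 4.2 gives

$$s_{k+1}\le\sqrt{\sigma_k}\,(1+Ku_k)s_k,\qquad \|\eta_{k+1}\|\le Ks_k^2/\sigma_k.\tag{5.1}$$

Fix a small $\varepsilon\le\bar r/2$. We claim that, for small $\beta$, we have $s_k\le\varepsilon$ and $u_0+\dots+u_k\le\varepsilon$ for all $k$. By Lemma 3.4 this holds for $k=0$.

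Suppose it holds up to the index $k$. Then $r_j\le s_j+u_j\le\bar r$ for $j\le k$. By (5.1), $s_j^2\le e^{2K}s_0^2\pi_j$ for $j\le k+1$, and

$$u_{j+1}\le(K+1)e^{2K}s_0^2\,\frac{\pi_j}{\sigma_j\sigma_{j+1}}\qquad(j\le k).$$

By (2.1), the claim holds at $k+1$ provided $s_0$ and $u_0$ are below a bound that does not depend on $k$. This proves the claim.

It follows that $u_k\to0$ and $\eta_k\to0$. From (4.6),

$$v_{k+1}\le\tfrac12v_k+K(1+v_k)u_k,$$

so $v_k\to0$. Lemma 3.4 gives positivity, (1.4) and $\|w_k-w^*\|\asymp\mu_k$.

If $\sigma_k=\sigma_0^{q^k}$, then $\pi_{k+1}=\sigma_0\pi_k^q$. The general term of the first series in (2.1) is $\sigma_0$ raised to the power $((2-q^2)q^k-1)/(q-1)$. So the series converges for $1<q<\sqrt2$. □

In both proofs we can keep every $\hat X_k$ between $(1-\varepsilon)I$ and $(1+\varepsilon)I$, for any given $\varepsilon\in(0,1)$. Then

$$X_{k+1}\succeq(1-\varepsilon)(P+\mu_{k+1}Q)\succeq(1-\varepsilon)\gamma_k(P+\mu_kQ)\succeq\frac{1-\varepsilon}{1+\varepsilon}\,\gamma_kX_k.$$

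The same holds for $Z$, which proves (2.2).

## 6 Technical lemmas

The lower bounds rest on two facts. Once $v_k\ge1$, the component $\xi$ cannot be eliminated. Moreover, almost no sequence keeps $v_k\le1$ forever. The second fact is proved by the cone argument of stable manifold theory.

Suppose that, for some $c>0$,

$$|\rho_k|\ge\gamma_k+c\,\alpha_k\quad\text{for all }k.\tag{6.1}$$

Put $b=c/(8K)$. Choose $\varepsilon\le\bar r$ so small that $K\varepsilon\le c/6$ and $2K\varepsilon^2\le bc/4$. Let $a_k=\mu_kv_k=t_k\|\xi_k\|$.

**Lemma 6.1** *If $r_k\le\varepsilon$ and $v_k\ge1$, then*

$$\Big|\frac{a_{k+1}}{a_k}-|\rho_k|\Big|\le2K\alpha_kr_k,\qquad v_{k+1}\ge\Big(1+\frac{2c\,\alpha_k}{3\gamma_k}\Big)v_k.$$

**Proof.** We have $a_{k+1}/a_k=\gamma_kv_{k+1}/v_k$ and $1+v_k\le2v_k$. The first inequality is then (4.6). The second follows from it, from (6.1) and from $2K\varepsilon\le c/3$. □

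**Lemma 6.2** *Let the parameters be prescribed and satisfy (6.1) and $\sum\alpha_k=\infty$. If $\varepsilon$ is small enough, the set*

$$\mathcal E=\{w_0:\ r_k\le\varepsilon\text{ and }v_k\le1\text{ for all }k\}$$

*has measure zero.*

**Proof.** Consider two points of $\mathcal E$ with the same value of $\mu$. Their sequences have the same $t_k$. Put

$$x_k=\|\xi_k-\xi'_k\|/t_k\le2,\qquad y_k=\|\eta_k-\eta_k'\|.$$

On the segment between the two iterates, $r\le\varepsilon$ and $s\le2t_k$. So (4.1) and (4.3) give

$$\begin{aligned}\gamma_kx_{k+1}&\ge(|\rho_k|-K\alpha_k\varepsilon)x_k-2K\alpha_ky_k,\\ \gamma_ky_{k+1}&\le(\gamma_k+K\alpha_k\varepsilon)y_k+2K\alpha_k\varepsilon^2x_k.\end{aligned}$$

If $y_k\le bx_k$, our choice of constants yields

$$\gamma_kx_{k+1}\ge(\gamma_k+c\alpha_k/2)x_k,\qquad \gamma_ky_{k+1}\le b(\gamma_k+c\alpha_k/2)x_k.$$

Hence $y_{k+1}\le bx_{k+1}$ and $x_{k+1}\ge(1+c\alpha_k/2)x_k$. Since $x_k$ is bounded, the inequality $y_0\le bx_0$ forces $x_0=y_0=0$. In all cases, therefore,

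$$b\,\|\xi_0-\xi_0'\|\le t_0\|\eta_0-\eta_0'\|.\tag{6.2}$$

The function $n\mu(w)=X\bullet Z^*+X^*\bullet Z$ is affine on $\mathcal F$. For fixed $t$, the matrix $E$ is an affine coordinate on the level set $\mu=t^2$. By (3.3), this level set is the hyperplane

$$N_t\bullet E=0,\qquad N_t=\Pi_t\bar Z(t,1)+\Pi_t^\perp\bar X(t,1)=I+O(t).\tag{6.3}$$

Take a unit matrix $\bar\xi\in\mathbb S_O$, which exists by Assumption 2.3. The hyperplane contains a direction $\bar\xi+O(t)I$. For small $\varepsilon$, (6.2) shows that each line with this direction meets $\mathcal E$ at most once. Since $\mathcal E$ is a Borel set, Fubini's theorem shows that it is null in each level set, and then in $\mathcal F$. □

The last lemma carries null sets back to distant starting points. Arguments of this kind are used in [7] to show that saddle points are avoided.

**Lemma 6.3** *Let $\Omega\subset\mathbb R^p$ be open and $h:\Omega\to\mathbb R^p$ locally Lipschitz. For all $\omega$ outside a countable set, the preimage of every null set under $\Phi_\omega=\mathrm{id}+\omega h$ is null.*

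**Proof.** By Rademacher's theorem, $h$ is differentiable almost everywhere. Let $\Omega_\omega$ be the set where $\det(I+\omega h')=0$. Each point lies in at most $p$ of these sets. So, within any ball, the measures of any finite family of them add up to at most $p$ times the measure of the ball. Hence only countably many have positive measure.

For any other $\omega$ and any null Borel set $A$, the area formula [4] gives $\int_{\Phi_\omega^{-1}(A)}|\det\Phi_\omega'|=0$. The integrand is positive almost everywhere, so $\Phi_\omega^{-1}(A)$ is null. □

## 7 Rate of convergence analysis

**End of the proof of Theorem 2.5.** In cases (ii) and (iii), condition (6.1) holds for some $c>0$. In case (iii), the steps $\alpha_k$ are bounded away from zero, because $|\rho|-\sqrt\gamma\to0$ uniformly as $\alpha\to0$. So Lemma 6.2 applies in both cases.

(ii) For small $\beta$ we have $r_k\le\varepsilon\lambda^k$. If $w_0\notin\mathcal E$, then $v_k>1$ for some $k$. By Lemma 6.1 this persists, and $a_{k+1}/a_k=|\rho|+O(\lambda^k)$. Hence $a_k\asymp|\rho|^k$. By Lemma 3.4,

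$$d(w_k)\asymp\mu_k+a_k\asymp|\rho|^k\asymp\mu_k^\theta.$$

(iii) Let $c_0=\inf_k(|\rho_k|-\sqrt{\gamma_k})$. Decrease $\varepsilon$ so that $2K\varepsilon\le c_0/2$, and choose $\beta$ so that $r\le\varepsilon$ on $\mathcal N(\beta)$. Suppose that $w_0\notin\mathcal E$ and that all iterates lie in $\mathcal N(\beta)$. For large $k$, Lemma 6.1 gives

$$\frac{\|\xi_{k+1}\|}{\|\xi_k\|}=\frac{a_{k+1}}{\sqrt{\gamma_k}\,a_k}\ge1+\frac{c_0}2.$$

This contradicts $\|\xi_k\|\le\varepsilon$. □

**Proof of Theorem 2.7.** Put $\zeta=\sigma^*-\bar\sigma\in(0,1)$. From (1.5),

$$\rho_k-\gamma_k=\tfrac32\alpha_k(\sigma^*-\sigma_k),\qquad \rho_k\ge\sigma^*+\zeta/2.$$

So (6.1) holds with the constant $3\zeta/2$. Choose $\varepsilon$ accordingly, so that $2K\varepsilon\le\zeta/2$. By Lemma 3.4 we can choose $\beta$ so that $r\le\varepsilon$ on $\mathcal N(\beta)$, and $M$ so that $d(w_0)\ge M\mu_0$ implies $v_0\ge1$.

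Lemma 6.1 then applies at every step. Using $\alpha_k\ge1-\gamma_k$ and Bernoulli's inequality, it gives

$$a_{k+1}\ge\sigma^*a_k,\qquad v_{k+1}\ge\Big(1+\zeta\,\frac{1-\gamma_k}{\gamma_k}\Big)v_k\ge\gamma_k^{-\zeta}v_k.$$

Since $v_k\ge1$, we have $d(w_k)\asymp a_k=\mu_kv_k$ with uniform constants. This proves the first bound. The second follows from $a_k\le\varepsilon\sqrt{\mu_k}$.

For the last claim, Lemma 3.4 shows that, within the hyperplane (6.3), the set $\mathcal N(\beta)$ lies between two balls of fixed radii centered at $E=0$. The condition $d(w_0)<M\mu_0$ implies $\|\xi_0\|=O(t_0)$. Since $N_t$ is close to $I$, this confines $\nu$ independent coordinates to a range $O(t_0)$. □

**Proof of Theorem 2.8.** The iteration is the map $\Phi_\omega=\mathrm{id}+\omega h$ from $\mathcal F_{++}$ to itself, where $h=\min\{1,\bar\alpha\}\Delta w$. The function $h$ is locally Lipschitz, because

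$$\frac1{\min\{1,\bar\alpha\}}=\max\big\{1,\ \lambda_{\max}(-X^{-1/2}\Delta XX^{-1/2}),\ \lambda_{\max}(-Z^{-1/2}\Delta ZZ^{-1/2})\big\}.$$

Take $\omega$ outside the countable set of Lemma 6.3. Let $\mathcal E$ be the null set of Lemma 6.2 for the constant parameters $(\sigma,\omega)$. Then $\bigcup_k\Phi_\omega^{-k}(\mathcal E)$ is null. Let $w_0$ lie outside this union, and suppose that (a) and (b) are both false. We prove (c).

Since $\mu_k$ is decreasing and $d(w_k)=o(\sqrt{\mu_k})$, we have $w_k\to w^*$ and $t_k\to0$. The $O$ parts of $\hat X_k$ and $\hat Z_k$ also tend to zero. Put $M_k=(\hat X_k)_N+(\hat Z_k)_B$. This matrix is positive definite and has trace $(X_k\bullet Z^*+X^*\bullet Z_k)/\mu_k=n$. Moreover

$$\hat X_k=P+(M_k)_N+o(1),\qquad \hat Z_k=(M_k)_B+Q+o(1),\qquad \hat X_k\hat Z_k=M_k+o(1).$$

The matrix $\hat X_k\hat Z_k$ is similar to $X_kZ_k/\mu_k$. Since (a) is false, there is $c_1\in(0,1)$ such that $M_k\succeq c_1I$ for infinitely many $k$.

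The set $\{M\succeq c_1I,\ \operatorname{tr}M=n\}$ is compact. By Lemma 4.1 and the continuity of the rescaled system, we have, uniformly over the indices with $M_k\succeq c_1I$,

$$\hat X_k+\Delta\hat X_k=P+\sigma Q+o(1),\qquad \hat Z_k+\Delta\hat Z_k=\sigma P+Q+o(1).$$

For large such $k$ it follows that $\bar\alpha_k>1$ and $\alpha_k=\omega$, and that

$$M_{k+1}-I=\frac{1-\omega}{\gamma}(M_k-I)+o(1).$$

Since $0<(1-\omega)/\gamma<1$, we get $M_{k+1}\succeq c_1I$. By induction these relations hold for all large $k$. Hence $M_k\to I$ and $r_k\to0$.

The tail of the sequence is therefore generated with the constant parameters $(\sigma,\omega)$ and satisfies $r_k\le\varepsilon$. No iterate lies in $\mathcal E$, so $v_k>1$ for arbitrarily large $k$. If $|\rho|>\sqrt\gamma$, the proof of Theorem 2.5(iii) gives a contradiction. So $|\rho|<\sqrt\gamma$, and the proof of Theorem 2.5(ii) gives (c). □

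## 8 Conclusion

The path-following property of [2] does not carry over unchanged to semidefinite programming. For all directions that satisfy Assumption 2.4, the same factor $\rho$ governs the local accuracy. With the usual weights and small centering parameters, the gap overstates the accuracy of the iterates, even in exact arithmetic and on nondegenerate problems. Replacing $\Delta X^a\Delta Z^a$ by $2\Delta X^a\Delta Z^a$ corrects this locally and costs nothing.

Our positive results are narrower than those of [2] in two respects. They start in a neighborhood of the trajectory, not in a full ball around the solution, and they reach orders below $\sqrt2$, not all orders below two. We have not treated the boundary cases $|\rho|=\gamma$ and $|\rho|=\sqrt\gamma$, infeasible iterates, separate step lengths or nonlinear problems. We also make no claim about the effect of the weight two far from the solution. It remains open whether alternative (a) of Theorem 2.8 can be removed, and whether $\sqrt2$ is the best order for the doubled correction.

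## A Appendix

**Lemma A.1** *Let $\phi$ be a bilinear map from pairs of symmetric matrices to symmetric matrices. If $\phi$ commutes with orthogonal congruences and vanishes on pairs of diagonal matrices, then $\phi=0$.*

**Proof.** By simultaneous diagonalization, $\phi$ vanishes on commuting pairs. Projectors of rank one span the symmetric matrices, so it is enough to show that $\phi(e_1e_1^\top,Y)=0$ for all $Y$.

Every $Y$ is the sum of a matrix that commutes with $e_1e_1^\top$ and a matrix $e_1u^\top+ue_1^\top$ with $u\perp e_1$. After an orthogonal change of basis that fixes $e_1$, only the case $F=e_1e_2^\top+e_2e_1^\top$ remains.

A diagonal sign matrix fixes $e_1e_1^\top$ and multiplies $F$ by the product of its first two signs. The matrix $\phi(e_1e_1^\top,F)$ transforms in the same way, so it equals $cF$ for some scalar $c$. Exchanging the first two coordinates gives $\phi(e_2e_2^\top,F)=cF$. But $F$ commutes with $e_1e_1^\top+e_2e_2^\top$, so $2c=0$. □

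**Proof of Lemma 3.2.** By (D3), $\mathcal H_{I,I}$ fixes diagonal matrices. By (D2) with orthogonal $G$, it fixes all symmetric matrices.

By (D2) and (D3), Lemma A.1 applies to the two maps

$$(A,B)\mapsto\mathcal R_{I,I}[AB]-A\circ B,\qquad (A,Y)\mapsto\frac d{dh}\Big|_{h=0}\mathcal H_{I+hA,\,I+hA}[Y].$$

This proves the formula for $\mathcal R$, and the derivative formula in the directions $(A,A)$.

With $G=I+hA/2$, condition (D2) gives $\mathcal H_{G^2,G^{-2}}[Y]=G^2YG^2$. So the derivative in the direction $(A,-A)$ is $2A\circ Y$. The general case follows by linearity. □
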